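# The Minimax Rate of Distributional Optimization with Inexactly Realized Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a KL-regularized convex functional can be minimized when each proposed distribution is realized only up to an error $\epsilon$ in total variation. Kawata, Oko, Nitanda and Suzuki (2025) analyze dual averaging for diffusion model alignment in this setting. They obtain a $1/K$ rate with an error floor $L\epsilon$, where $L$ is the smoothness constant. We prove matching upper and lower bounds over all randomized algorithms, for every reference density and all sufficiently small $\epsilon$. Let $\kappa$ be the ratio of $L$ to the regularization coefficient. The $1/K$ rate is optimal for about $\sqrt\kappa$ rounds. With exact realization, the optimal error then decays like $e^{-\Theta(K/\sqrt\kappa)}$ at every horizon. With inexact realization, the optimal floor is $L\epsilon^2$, and reaching it takes $\Theta(\kappa/\log\kappa)$ rounds in addition to the exact complexity. The saving of $\log\kappa$ comes from the geometry of total variation and is attained by a second-order variant of dual averaging.

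## 1 Introduction

Aligning a generative model is often posed as minimizing $F(q)+\beta\,\mathrm{KL}(q\|p_{\rm ref})$ over densities $q$. Kawata et al. (2025) treat this problem by dual averaging (DA). In each round, DA prescribes a density, a neural network is trained to realize it, and the first variation of $F$ is evaluated at the realized density.

Suppose that $F$ is convex and that its first variation is bounded by $B$ and $L$-Lipschitz in total variation. If every realization has error at most $\epsilon$, their Theorem 1 bounds the excess objective after $K$ rounds by
$$O\Big(\frac{B^2}{\beta K}+\frac{B}{K^2}+L\epsilon\Big).$$

Each round trains a network, so the number of rounds matters. Two obstacles stand in the way of finding its optimal value: (i) acceleration amplifies realization errors, and (ii) the usual hard instances lose logarithmic factors when smoothness is measured in total variation. We ask:

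*How small an error can any algorithm guarantee after $K$ inexactly realized rounds?*

### 1.1 Our Contributions

Put $\kappa=L/\beta$, $\delta=L\epsilon^2$ and $A=\min\{L,B^2/\beta\}$. We show that the answer, up to absolute constants, is
$$\frac AK\,e^{-\Theta(K/\sqrt\kappa)}+\frac{\kappa\delta}{K\log(2+K^2/\kappa)}+\delta .\tag{1}$$

- We construct hard instances for all three terms. The instance for the first term has arbitrarily many scales and a smoothness constant independent of their number. It rules out superlinear convergence even at very high accuracy.
- We give an algorithm that attains (1). It improves on the term $\kappa\delta/K$ provided by the general theory of inexact oracles.
- We identify the source of this improvement. A functional that is smooth in total variation has few well-separated approximate tangents at any point, and a second-order correction to DA exploits the resulting repetition.

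### 1.2 Related work

**Optimization over distributions.** DA is due to Nesterov (2009) and was extended to distributions by Nitanda et al. (2021). Aguirre and Ostrovskii (2026) show that acceleration is impossible under smoothness relative to entropy, a weaker assumption than ours.

**Non-Euclidean complexity.** Diakonikolas and Guzmán (2021) obtain accelerated linear convergence for a smooth loss plus a strongly convex regularizer in any norm. The upper bound for the first term of (1) uses essentially their method. Their lower bounds, and those of Guzmán and Nemirovski (2015), smooth the chain construction of Nemirovski and Yudin (1983) and are tight up to logarithmic factors. In $\ell_1$ geometry, this smoothing inflates the smoothness constant by $\log K$. We keep the chain idea and use different regularizers.

**Inexact oracles.** Devolder et al. (2014) observe that a gradient at a shifted point is an instance of their inexact oracle, which gives the floor $O(L\epsilon^2)$. Their intermediate methods (Devolder et al., 2013) lead to the term $\kappa\delta/K$. Their proof that errors must accumulate uses nonsmooth objectives, so it does not apply to our class.

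**Techniques.** Our outer loop uses a relative error criterion in the spirit of Monteiro and Svaiter (2013). The quadratic correction comes from the online Newton step of Hazan et al. (2007). The packing bound combines Maurey's empirical method (Pisier, 1981) with a minoration of Talagrand (2014).

## 2 Problem Setting

**Distributional optimization.** Let $\mathcal P$ be the set of densities on $\mathbb R^d$. Let $\|\cdot\|$ be the $L^1$ norm, which is twice the total variation distance. For a bounded function $g$, write $g(q)=\int gq$. Fix any $p=p_{\rm ref}\in\mathcal P$ and consider
$$\mathcal L(q)=F(q)+\beta\,\mathrm{KL}(q\|p).$$
We write $\nabla F(q)$ for the first variation. Our first assumption is that of Kawata et al. (2025).

**Assumption 1.** $F$ is convex, $\|\nabla F(q)\|_\infty\le B$, and $\|\nabla F(q)-\nabla F(q')\|_\infty\le L\|q-q'\|$ for all $q,q'\in\mathcal P$.

**Inexact rounds.** In round $k$, an algorithm proposes $\hat q_k\in\mathcal P$. An adversary chooses $q_k\in\mathcal P$ with $\|q_k-\hat q_k\|\le\epsilon$ and returns $q_k$, $F(q_k)$ and the function $\nabla F(q_k)$. After $K$ rounds, the algorithm outputs $\hat q$. It knows $p,B,L,\beta,\epsilon$, may randomize, and has unlimited computation. Define
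$$\mathcal R_K=\inf_{\text{algorithm}}\ \sup_{F,\ \text{adversary}}\ \mathbb E\big[\mathcal L(\hat q)-\min\mathcal L\big].$$
As in Kawata et al. (2025), the error is measured at a prescribed density rather than at its realization.

**Assumption 2.** $\kappa$ exceeds a sufficiently large absolute constant, and
$$0\le\epsilon\le\min\Big\{\frac BL,\ \frac1{\sqrt\kappa\log^4\kappa}\Big\}.$$

Thus the error in the first variation is at most $B$, and $\delta\le\beta/\log^8\kappa$. In particular, $\kappa\delta\le A$. Throughout, $c$, $C$ and $\lesssim$ refer to positive absolute constants.

## 3 The Algorithm

The algorithm is recursive, so we describe it for a slightly more general problem.

**Tasks.** A *task of ratio $n$* is to minimize $J=f+\beta\,\mathrm{KL}(\cdot\|\mu)$. Here $f$ is convex, and its first variation is $\bar L$-Lipschitz with $\bar L=n\beta$. A query at $y$ returns a bounded function $\ell$ such that
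$$0\le f(q)-\ell(q)\le\bar L\|q-y\|^2+\delta\qquad(q\in\mathcal P).\tag{2}$$
The original problem is a task of ratio $\kappa$: take $\ell$ to be the tangent of $F$ at the realized density.

**Certificates.** A *minorant* is a bounded function $\ell$ with $\ell(q)\le f(q)$ on $\mathcal P$. Put $z_\ell\propto e^{-\ell/\beta}\mu$ and $D(\ell)=-\beta\log\int e^{-\ell/\beta}\mu$. Then
$$\ell(q)+\beta\,\mathrm{KL}(q\|\mu)=D(\ell)+\beta\,\mathrm{KL}(q\|z_\ell).\tag{3}$$
A *certificate* is a pair $(u,\ell)$ of a density and a minorant. Its *gap* $J(u)-D(\ell)$ bounds the excess objective of $u$.

The *simple certificate* is $(z_\ell,\ell)$, where $\ell$ is the answer at $\mu$. Its gap is $(f-\ell)(z_\ell)\le\bar L\|z_\ell-\mu\|^2+\delta$.

**The $\theta$-step.** Given a certificate $(u,\ell)$ and $0<\theta\le1/2$, form the subtask
$$f'(v)=f((1-\theta)u+\theta v)-\theta\ell(v),\qquad\mu'=z_\ell .$$
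It has ratio $\theta^2n$ and inherits (2). From a certificate $(v,\ell')$ of the subtask, set
$$u^+=(1-\theta)u+\theta v,\qquad\ell^+=\ell+\ell'-(1-\theta)\bar f,$$
where $\bar f\in[f(u),f(u)+\delta]$ is obtained from one query at $u$.

Starting from the simple certificate, the algorithm runs three phases.

**Phase 1: Decreasing steps.** Take steps with $\theta_k=2/(k+3)$, using simple certificates for the subtasks.

**Phase 2: Constant steps.** Do the same with $\theta=1/(2\sqrt\kappa)$.

**Phase 3: Increasing steps.** Double $\theta$ each time the bound on the gap halves. Solve the subtasks recursively, finishing each with the second-order DA routine of Appendix B.3.

## 4 Theoretical Analysis

For $a>0$, define
$$\Phi_a(K)=\frac AK e^{-aK/\sqrt\kappa}+\frac{\kappa\delta}{K\log(2+K^2/\kappa)}+\delta .$$

### 4.1 Lower bound

**Theorem 1.** Under Assumptions 1 and 2, $\mathcal R_K\ge c\,\Phi_C(K)$ for every integer $K\ge\max\{1,\sqrt{A/\beta}\}$.

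See Appendix A for the proof. The restriction on $K$ is mild, since for $K<B/\beta$ the quantity $B^2/(\beta K)$ is no better than the trivial bound $O(B)$.

In particular, the rate $B^2/(\beta K)$ of Kawata et al. (2025) cannot be improved for $B/\beta\le K\le\sqrt\kappa$, even with exact realization.

### 4.2 Upper bound

**Theorem 2.** Under Assumptions 1 and 2, for every $K\ge1$ a deterministic $K$-round algorithm has excess objective at most $C\,\Phi_c(K)$.

See Appendix B for the proof. The two theorems determine the cost of reaching the floor.

**Corollary 1.** Let $\epsilon>0$. No number of rounds guarantees error below $cL\epsilon^2$. For each sufficiently large constant $C'$ and all sufficiently large $\kappa$, the least $K$ with $\mathcal R_K\le C'L\epsilon^2$ is
$$\Theta\Big(\frac{\kappa}{\log\kappa}+\sqrt\kappa\,\log\frac{A}{L\epsilon^2}\Big).$$

*Proof.* Sufficiency follows from Theorem 2. For the lower bounds, use Theorem 1 and the monotonicity of $\mathcal R_K$. The third term gives the floor, and the second forces $K\gtrsim\kappa/\log\kappa$. For such $K$ we have $\log K\lesssim K/\sqrt\kappa$, so the first term forces $K\gtrsim\sqrt\kappa\log(A/\delta)$. The constants here may depend on $C'$. ∎

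## 5 Conclusion

We determined how far the convex guarantee of Kawata et al. (2025) can be improved. The floor drops from $L\epsilon$ to $L\epsilon^2$, and convergence becomes geometric after $\sqrt\kappa$ rounds. Realization errors end the geometric phase at error $\sqrt\kappa L\epsilon^2$, and the remaining descent takes $\Theta(\kappa/\log\kappa)$ rounds.

Our bounds count rounds under worst-case realization errors. They do not address the computation within a round, nonconvex objectives, or the sampling stage.

## A Proof of the Lower Bound

**Overview.** We construct one instance for each term of $\Phi_C$. Two of them have the form
$$F(q)=\max_w\{g_w(q)-H(w)\},\tag{4}$$
where $w$ ranges over a finite probability simplex and $w\mapsto g_w\in L^\infty$ is linear.

Suppose that $H$ is continuous and $1/L$-strongly convex for the seminorm $\|g_w\|_\infty$. Then $F$ is convex, and its first variation is $g_w$ at any maximizer $w$. This variation is $L$-Lipschitz (cf. Nesterov, 2005), because adding the optimality inequalities at $q$ and $q'$ gives $\|g_w-g_{w'}\|_\infty^2\le L(g_w-g_{w'})(q-q')$.

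To *collapse $w$ at $t$* means to move all its mass on indices $j>t$ to index $t$. We design $H$ so that, in round $t$, collapsing increases the objective in (4). Each round then reveals at most one new direction.

### A.1 Hiding directions

Let $U$ be uniform on $[0,1]$ under $p$; for example, apply its distribution function to the first coordinate. Let $\rho_i\in\{\pm1\}$ encode the $i$th binary digit of $U$, and put $E_i=\{2^{-i}<U\le2^{1-i}\}$. On $\{p=0\}$, set $\rho_i=0$, and remove this set from every $E_i$.

The $\rho_i$ are bounded and orthonormal under $p$, and the $E_i$ are disjoint. Hence $\rho_i(q)\to0$ and $q(E_i)\to0$ for every $q\in\mathcal P$.

Given $N>K$ and indices $i_1<\dots<i_N$, put $\xi_j=\rho_{i_j}$ and $S_j=E_{i_j}$. Fix $\zeta>0$. Call $q$ *blind to $j$* if $|\xi_j(q)|\le\zeta$ and $q(S_j)\le\zeta$.

**Lemma 1.** Suppose that, whenever the $t$th proposal is blind to all $j\ge t$, its answer is given by a rule depending only on that proposal and $i_1,\dots,i_t$. Then for every algorithm there are indices, with $i_1$ arbitrarily large, such that the output is blind to all $j>K$ with probability at least $1/2$.

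*Proof.* Run the algorithm against these rules, and regard its output as proposal $K+1$. The laws of proposals $1,\dots,\min\{j,K+1\}$ depend only on $i_1,\dots,i_{j-1}$. By dominated convergence, we can choose $i_j$ so that all these proposals are blind to $j$ except with probability $1/(2N)$. Outside the union of the exceptional events, this run agrees with the true one. ∎

### A.2 The first term

Here the adversary realizes every proposal exactly. Set
$$m=\min\{K+1,\sqrt\kappa/42\}\ge2,\qquad b=\sqrt{A\beta}/42,\qquad N=K+\lceil m\rceil,$$
and $\gamma_j=b(1-1/m)^{j-1}$. Then $b\le\min\{B,m\beta\}$.

For $w$ in the simplex on $\{1,\dots,N+1\}$, put $W_j=\sum_{i\le j}w_i$ and $R_j=\sum_{i\ge j}w_i$. Use (4) with
$$g_w=\sum_{j\le N}\lambda_j(w)\xi_j,\qquad\lambda_j(w)=\gamma_j\Big(w_j+\frac{R_{j+1}}m\Big),$$
$$H(w)=\frac{26}{L}\sum_{j\le N}\gamma_j^2\Big[w_j\log\frac{w_j}{\min\{W_j,R_j\}}+W_j^{3/2}+R_j^{3/2}+3R_{j+1}\Big].\tag{5}$$
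Since $\gamma_i+\sum_{j<i}\gamma_j/m=b$, we have $\|\lambda(w)\|_1\le b\le B$.

**Smoothness.** The function $H$ is the maximum of the functions obtained by replacing each minimum in (5) with a fixed choice $U_j\in\{W_j,R_j\}$. All of these are continuous, so it suffices to prove that each is strongly convex in the interior of the simplex.

Let dots denote derivatives in a direction $v$ with $\sum v_j=0$. The second derivative of the sum in (5) is at least
$$V=\sum_{j\le N}\gamma_j^2\Big[w_j\Big(\frac{v_j}{w_j}-\frac{\dot U_j}{U_j}\Big)^2+\frac{3\dot U_j^2}{4\sqrt{U_j}}\Big].$$
We have $|v_j|\le w_j|v_j/w_j-\dot U_j/U_j|+(w_j/U_j)|\dot U_j|$. Also,
$$\sum_jw_j^2U_j^{-3/2}\le\sum_j\frac{w_j}{\sqrt{W_j}}+\sum_j\frac{w_j}{\sqrt{R_j}}\le4 .$$
Cauchy–Schwarz therefore gives $(\sum_{j\le N}\gamma_j|v_j|)^2\le(1+16/3)V$.

Finally, $\dot R_{j+1}=-\sum_{i\le j}v_i$ and $\sum_{j\ge i}\gamma_j\le m\gamma_i$. Thus $\|\dot\lambda\|_1\le2\sum_{j\le N}\gamma_j|v_j|$, and so $\|\dot\lambda\|_1^2\le26V$, as required.

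**One direction per round.** Collapse $w$ at $t$. The brackets in (5) with $j<t$ do not change. For $j\ge t$:

- the logarithmic term becomes zero, and before it was at least $w_j\log(w_j/R_j)\ge-R_{j+1}$;
- $W_j^{3/2}$ increases by at most $\frac32R_{j+1}$;
- $R_j^{3/2}$ does not increase, and $3R_{j+1}$ disappears.

Hence $H$ decreases by at least $13\gamma_t^2R_{t+1}/L$.

The coefficients $\lambda_j$ with $j<t$ do not change either. If $q$ is blind to all $j\ge t$, then $g_w(q)$ changes by at most $2b\zeta R_{t+1}$. For small $\zeta$, every maximizer therefore has $R_{t+1}=0$, and Lemma 1 applies.

**The optimum.** Let $w^*=e_{N+1}$, so that $\lambda_j(w^*)=\gamma_j/m$, and let $q^*\propto e^{-g_{w^*}/\beta}p$. We claim that $w^*$ attains the maximum in (4) at $q^*$.

Each bracket in (5) equals $4$ at $w^*$. At any $w$ it is at least $4-\frac{11}2W_j$, because its logarithmic term is at least $-W_j$. Therefore
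$$H(w)\ge H(w^*)-\frac{143m}{L}\sum_{i\le N}\gamma_i^2w_i .$$

Put $x_j=\gamma_j/(m\beta)\le1$. Then $\xi_j(q^*)=-\tanh x_j$, and $\frac34x_j\le\tanh x_j\le x_j$. For $i\le N$,
$$(g_{e_i}-g_{w^*})(q^*)=-\gamma_i\tanh x_i+\sum_{j=i}^N\frac{\gamma_j}{m}\tanh x_j\le\frac{\gamma_i^2}{m\beta}\Big(-\frac34+\frac1{2-1/m}\Big)\le-\frac{\gamma_i^2}{12m\beta}.$$
Since $12\cdot143\,m^2\le\kappa$, the claim follows. Thus
$$\mathcal L(q^*)=-H(w^*)-\beta\sum_{j\le N}\log\cosh x_j .$$

If $\hat q$ is blind to all $j>K$, then taking $w=w^*$ in (4) and using (3) gives
$$\mathcal L(\hat q)\ge-H(w^*)-b\zeta-\beta\sum_{j\le K}\log\cosh x_j .$$
Now use $\log\cosh x\ge x^2/3$ on $[0,1]$ and $(1-1/m)^m\ge1/4$. For small $\zeta$ we obtain
$$\mathcal R_K\gtrsim\frac{b^2}{\beta m}16^{-K/m}\gtrsim\frac AKe^{-CK/\sqrt\kappa}.\tag{6}$$

### A.3 The second term

Assume $\epsilon>0$ from now on. Set
$$N=K+1,\quad n=\max\Big\{1,\frac{128N^2}\kappa\Big\},\quad a=\frac{L\epsilon}8,\quad b=\frac{L\epsilon}{64\sqrt{\log8n}},\quad\tau=\frac{8b^2}L=\frac{\delta}{512\log8n}.$$
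Let $Z$ have the law $\pi_k=\frac34\mathbf 1_{k=0}+\frac14(1-e^{-1/n})e^{-k/n}$ on the integers $k\ge0$. For $w$ in the simplex on $\{1,\dots,N\}$, let $I\sim w$ be independent of $Z$. With $\mathsf H$ denoting Shannon entropy, use (4) with
$$g_w=\sum_jw_j(b\xi_j+a\mathbf 1_{S_j}),\qquad H(w)=-\tau\mathsf H(I+Z)+\frac\tau n\mathbb EI+\frac{a^2}L\|w\|_2^2 .$$

**Smoothness.** We have $\|g_w\|_\infty\le a+b\le B$. The sets $S_j$ are disjoint, so $\|g_v\|_\infty^2\le2b^2\|v\|_1^2+2a^2\|v\|_2^2$.

Negative entropy is $1$-strongly convex in $\ell_1$, and $\|v*\pi\|_1\ge\|v\|_1/2$. Hence the entropy term has modulus $\tau/4=2b^2/L$ in $\ell_1$. The last term has modulus $2a^2/L$ in $\ell_2$. Together these give the required strong convexity.

**One direction per round.** Let $w'$ be the collapse of $w$ at $t$, and put $R=\sum_{j>t}w_j$. For all integers $i$ and all $k\ge0$,
$$\pi_{i+k}\ge\frac{e^{-k/n}}{8n}\pi_i .$$
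The convolution $w'*\pi$ inherits this inequality. Bounding entropy by cross-entropy gives
$$\mathsf H(I+Z)\le-\mathbb E\log(w'*\pi)_{I+Z}\le\mathsf H(\min\{I,t\}+Z)+R\log8n+\frac{\mathbb E(I-t)_+}{n}.$$
Consequently,
$$H(w')-H(w)\le(\tau\log8n+2a^2/L)R=\tfrac{17}{512}\delta R .$$

In round $t$, the adversary chooses
$$q_t=(1-\epsilon/2)\hat q_t+(\epsilon/2)\,p(\cdot\mid S_t).$$
If $\hat q_t$ is blind to all $j\ge t$, then
$$(g_{w'}-g_w)(q_t)\ge\big(a\epsilon/2-b\epsilon-(a+2b)\zeta\big)R\ge\big(\tfrac{24}{512}\delta-(a+2b)\zeta\big)R .$$
For small $\zeta$, every maximizer has $R=0$, so Lemma 1 applies.

**The gap.** If $\hat q$ is blind to $N$, taking $w=e_N$ gives $\mathcal L(\hat q)\ge-b\zeta-\max H$.

Put $s=b/(2\beta N)$. Then $s\le1$, because $b\le\sqrt{A\beta}\le\beta K$. The density $q^*=p\prod_j(1-s\xi_j)$ satisfies $\xi_j(q^*)=-s$, $\mathrm{KL}(q^*\|p)\le Ns^2$ and $q^*(S_j)\le2^{N-i_1}$. Hence
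$$\mathcal L(q^*)\le-\frac{\tau\kappa}{32N}-\min H+a2^{N-i_1}.$$

We have $\mathsf H(Z)\le\mathsf H(I+Z)\le\mathsf H(Z)+\log N$ and $\log N\le\log n+N/n$. Therefore
$$\max H-\min H\le\tau\log n+\frac{2\tau N}n+\frac\delta{64}\le\frac{\tau\kappa}{64N}+\frac{9\delta}{512}.$$
Taking $\zeta$ small and $i_1$ large yields
$$\mathcal R_K\ge\frac{c\,\kappa\delta}{K\log(2+K^2/\kappa)}-\delta .\tag{7}$$

### A.4 The third term

Put $r=\epsilon/4$ and $x=\rho_1(q)$. Let $\psi(0)=0$, and let $\psi'(x)$ be $x$ clipped to $[-r,r]$. Define
$$F_\pm(q)=\frac L2\Big[\psi(x)\pm\frac{rx}8\Big(1-\frac{x^2}{r^2}\Big)_+^2\Big].$$
The second summand in the bracket is $C^1$, vanishes outside $(-r,r)$, and has second derivative at most $1$ in absolute value. Thus both functionals satisfy Assumption 1.

If a proposal $q$ has $|x|<r$, the adversary replaces it by $(1-2r)q+2r(1+\rho_1)p$, for which $x\ge r$. The two instances then give identical answers.

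We have $\mathcal L_++\mathcal L_-\ge0$ everywhere. On the other hand, since $\beta\le L$,
$$\mathcal L_\pm\big((1\mp r\rho_1/40)p\big)\le Lr^2\Big(\frac5{6400}-\frac{0.99}{640}\Big)\le-c\delta .$$
Hence $\mathcal R_K\gtrsim\delta$. Combining this with (6) and (7) proves Theorem 1. ∎

## B Proof of the Upper Bound

**Overview.** Lemma 2 analyzes a $\theta$-step, and Lemma 3 is the packing bound. Lemma 4 uses the packing bound to halve a small gap in $O(n/\log n)$ queries. Lemma 5 turns this into a solver for the subtasks of Phase 3.

### B.1 The $\theta$-step

**Lemma 2.** If $(u,\ell)$ has gap $G$ and the subtask certificate $(v,\ell')$ has gap $G'$, then $(u^+,\ell^+)$ is a certificate with gap
$$G^+\le(1-\theta)G+\delta+G'-\frac\beta4\|v-z_\ell\|^2 .$$

*Proof.* Convexity gives $\ell'\le(1-\theta)f(u)+\theta(f-\ell)$ on $\mathcal P$. Hence $\ell^+\le(1-\theta)\ell+\theta f\le f$.

Let $D'$ denote the subtask's version of $D$. By (3) and convexity of KL,
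$$D(\ell^+)=D(\ell)+D'(\ell')-(1-\theta)\bar f,$$
$$J(u^+)\le f'(v)+\theta D(\ell)+\theta\beta\,\mathrm{KL}(v\|z_\ell)+(1-\theta)\beta\,\mathrm{KL}(u\|\mu).$$
Subtracting gives $G^+\le(1-\theta)(G+\delta)+G'-(1-\theta)\beta\,\mathrm{KL}(v\|z_\ell)$. Pinsker's inequality finishes the proof. ∎

For $n\ge1$, take $\theta=1/(2\sqrt n)$ and use simple certificates. Then $G^+\le(1-\theta)G+2\delta$, so after $k$ steps
$$G_k\le e^{-k/(2\sqrt n)}G_0+4\sqrt n\,\delta .\tag{8}$$

### B.2 Packing approximate tangents

We use Sudakov minoration for Bernoulli processes (Talagrand, 2014, Chapter 5). Suppose that $t_1,\dots,t_N\in\mathbb R^M$ satisfy $\|t_i-t_j\|_2\ge a$ for $i\ne j$, and $\|t_i\|_\infty\le b$. Then a vector $e$ of independent uniform signs satisfies
$$\mathbb E\max_i\langle e,t_i\rangle\ge c\min\{a\sqrt{\log N},\,a^2/b\}.$$

**Lemma 3.** Let $u\in\mathcal P$ and $N\ge4$. Let $\ell_1,\dots,\ell_N$ be minorants such that $(f-\ell_i)(u)\le r$ and
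$$\|\ell_i-\ell_j\|_\infty\le b,\qquad\mathrm{Var}_u(\ell_i-\ell_j)\ge\sigma^2\qquad(i\ne j).$$
If $\bar L/r\ge C(b/\sigma)^4\log N$ for a sufficiently large $C$, then $\sigma^2\log N\lesssim\bar Lr$.

*Proof.* Choose a finite partition of $\mathbb R^d$ so fine that conditional expectation under $u$ retains at least half of each variance above. Draw a cell according to $u$, and let $\nu$ be $u$ conditioned on that cell. Then $\mathbb E\nu=u$.

Put $M=\lfloor\bar L/r\rfloor$. Take independent copies $\nu_k,\nu_k'$ for $k\le M$, and set
$$u'=\frac1{2M}\sum_k(\nu_k+\nu_k').$$
We can pass from $u$ to $u'$ inside $\mathcal P$ by $2M$ martingale increments, each of norm at most $1/M$. Smoothness gives $\mathbb Ef(u')\le f(u)+\bar L/M\le f(u)+2r$.

The numbers $(f-\ell_i)(u')$ are nonnegative, and their average has expectation at most $3r$. So with probability at least $2/3$, at least half of them are at most $18r$.

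Define $t_i=((\ell_i-\ell_1)(\nu_k-\nu_k'))_{k\le M}$. Each squared coordinate of $t_i-t_j$ has mean at least $\sigma^2$ and is at most $4b^2$. By Hoeffding's inequality, all pairs satisfy $\|t_i-t_j\|_2^2\ge M\sigma^2/2$, except with probability $N^2e^{-M\sigma^4/(32b^4)}\le1/3$.

Fix an outcome with both properties, and let $\mathcal I=\{i:(f-\ell_i)(u')\le18r\}$. For independent signs $e_k$, put
$$u''=u'+\frac1{2M}\sum_ke_k(\nu_k-\nu_k')\in\mathcal P .$$
The martingale argument gives $\mathbb E_ef(u'')\le f(u')+r$. Since $f(u'')\ge\max_{i\in\mathcal I}\ell_i(u'')$, it follows that
$$\mathbb E\max_{i\in\mathcal I}\langle e,t_i\rangle\le38Mr .$$
By minoration and the lower bound on $M$, the left side is at least $c\sigma\sqrt{M\log N}$. Hence $\sigma^2\log N\lesssim Mr^2\le\bar Lr$. ∎

### B.3 Second-order dual averaging

**Lemma 4.** There is an absolute constant $n_0$ with the following property. Suppose that $n\ge n_0$ and $100\delta\le\Delta\le\beta/\log^6n$, with $\Delta>0$. From a certificate with gap at most $\Delta$, one can compute a certificate with gap at most $\Delta/2$ using $O(n/\log n)$ queries.

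*Proof.* Put $\Lambda=\log n$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform over tasks.

Given the certificate $(u,\ell)$, replace $f$ by $f-\ell$ and $\mu$ by $z_\ell$. By (3), this only shifts $J$ by a constant. We now have $f\ge0$ and $J(u)\le\Delta$. Abbreviate $\mathrm{KL}(z)=\mathrm{KL}(z\|\mu)$.

Let $h$ be the answer at $u$, and define
$$\mathcal C=\{z:\beta\,\mathrm{KL}(z)\le\Delta,\ h(z)\le\Delta\}.$$
This closed convex set contains $u$ and the minimizer $z^*$ of $J$. Its diameter is at most $\sqrt{8\Delta/\beta}\le3\Lambda^{-3}$. All minimizers below exist by strong convexity and lower semicontinuity in $L^1$.

Let $T^*$ be the tangent of $f$ at $z^*$. First-order optimality says that $z^*$ minimizes $T^*+\beta\,\mathrm{KL}$. Hence $T^*\ge-\Delta$ on $\mathcal C$.

**Step 1: Bounds on the answers.** Let $\ell$ be an answer at $z\in\mathcal C$, and let $r\ge\max\{f(z),\Delta\}$. We claim that
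$$\|\ell-T^*\|_\infty\lesssim\Lambda\sqrt{\bar Lr},\qquad\sup_{v,v'\in\mathcal C}|\ell(v)-\ell(v')|\lesssim\Lambda\sqrt{nr\Delta}.\tag{9}$$

First suppose that $\ell_1$ satisfies (2) at $y$, that $\ell_2$ is a minorant, and that $(\ell_1-\ell_2)(y)\le r'$ with $r'\ge\delta$. Apply (2) at $(1-s)y+s\nu$, where $s=\min\{1,\sqrt{r'/\bar L}\}$ and $\nu\in\mathcal P$ is arbitrary. This gives
$$\ell_2-\ell_1\le6\sqrt{\bar Lr'}\quad\text{almost everywhere}.\tag{10}$$

Now let $T_i$ be the tangent at $y_i=z+2^{-i}(z^*-z)$. Along the segment from $z^*$ to $z$, the function $f-T^*$ is convex, nondecreasing, and between $0$ and $2r$. Thus
$$(T_{i+1}-T_i)(y_{i+1}-y_i)\le(T_{i+1}-T^*)(z-y_{i+1})\le2r .$$
The left side is the sum of the nonnegative numbers $(T_i-T_{i+1})(y_i)$ and $(T_{i+1}-T_i)(y_{i+1})$. Applying (10) in both directions gives $\|T_{i+1}-T_i\|_\infty\lesssim\sqrt{\bar Lr}$.

For some $i=O(\Lambda)$ we have $\bar L\|y_i-z\|^2\le\Delta$. For this $i$, (2) and (10) give $\|\ell-T_i\|_\infty\lesssim\sqrt{\bar Lr}$. Summing proves the first bound in (9).

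Apply that bound to $h$ with $r=\Delta$. For $v\in\mathcal C$,
$$T^*(v)=h(v)+(T^*-h)(u)+(T^*-h)(v-u)\lesssim\Lambda\sqrt n\,\Delta .$$
Together with $T^*\ge-\Delta$ and the diameter bound, this proves the second bound in (9).

**Step 2: The routine.** Let $c_1$ be a small absolute constant, and set
$$\eta=\frac{c_1\Lambda}{\bar L},\qquad m=\Big\lceil\frac{100}{\eta\beta}\Big\rceil=O(n/\Lambda),\qquad\gamma=\frac{n^{-2/3}}\Delta .$$
For $t=1,\dots,m$, query the minimizer $z_t$ over $\mathcal C$ of
$$\Psi_{t-1}(z)=\frac{\mathrm{KL}(z)}\eta+\sum_{s<t}\Big[g_s(z)+\beta\,\mathrm{KL}(z)+\frac\gamma2\big(g_s(z)-g_s(z_s)\big)^2\Big].$$
The functions $g_t$ are defined from the answers $\ell_t$ as follows. Let $r_t$ be the least number of the form $2^j\Delta$, $j\ge0$, that is at least $\ell_t(z_t)-\ell_t(u)+3\Delta$.

- If $r_t\le\Lambda^4\Delta$, call the round *regular*, and put $g_t=\ell_t$ and $\tilde r_t=r_t$.
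- Otherwise call it *damped*, and put $g_t=(200\Delta/r_t)\ell_t$ and $\tilde r_t=\Delta$.

Since $\ell_t(z_t)\ge f(z_t)-\delta\ge-\delta$ and $\ell_t(u)\le\Delta$, we have $f(z_t)\le r_t$ and $(f-\ell_t)(u)\le r_t$. By (9), $r_t\lesssim n\Lambda^2\Delta$, so $r_t$ takes $O(\Lambda)$ values.

Let $z_{m+1}$ minimize $\Psi_m$ over $\mathcal C$, and put $d_t=z_{t+1}-z_t$. Recall that if $z$ minimizes $\mathrm{KL}(\cdot\|\nu)$ over a convex set, then $\mathrm{KL}(v\|\nu)\ge\mathrm{KL}(z\|\nu)+\mathrm{KL}(v\|z)$ throughout that set (Csiszár, 1975). Applying this after linearizing the quadratic terms at $z_t$ gives
$$\Psi_t(z_{t+1})\ge\Psi_{t-1}(z_t)+g_t(z_t)+\beta\,\mathrm{KL}(z_{t+1})-Y_t,$$
where
$$Y_t=-g_t(d_t)-\frac{\mathrm{KL}(z_{t+1}\|z_t)}\eta-\frac\gamma2\sum_{s\le t}g_s(d_t)^2 .$$

Write $X_t(z)=g_t(z_t)-g_t(z)$, and let $\operatorname{avg}$ denote the average over $t\le m$. Summing over $t$ and using $1/\eta\ge\beta$, we obtain, for all $z\in\mathcal C$,
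$$\operatorname{avg}\big[X_t(z)+\beta\,\mathrm{KL}(z_t)\big]\le1.01\beta\,\mathrm{KL}(z)+\frac\gamma2\operatorname{avg}X_t(z)^2+\operatorname{avg}Y_t .\tag{11}$$

By (9), $\gamma|X_t(z)|\lesssim\Lambda^3n^{-1/6}$. If also $\ell_t(z)\le\Delta$, then $X_t(z)\ge-2\Delta$, and therefore
$$\gamma X_t(z)^2\le o(1)\,(X_t(z)+4\Delta).\tag{12}$$

**Step 3: Grouping the rounds.** For the analysis only, we partition the rounds into at most $n^{1/4}$ groups. Any two rounds $s,t$ in the same group will satisfy
$$\mathrm{Var}_z(g_s-g_t)\lesssim\frac{\bar L\tilde r_t}\Lambda\quad(z\in\mathcal C),\qquad\eta\|g_s-g_t\|_\infty=o(1).\tag{13}$$

Consider the rounds with a given value $r_t=r$. If they are damped, (9) gives $\|g_s-g_t\|_\infty\lesssim\sqrt{\bar L\Delta}/\Lambda$, so they form one group.

If they are regular, choose a maximal subfamily whose pairwise differences have variance at least $\sigma^2=C_*\bar Lr/\Lambda$ under $u$. For a large absolute constant $C_*$, this subfamily has fewer than $\lceil n^{1/5}\rceil$ members. Otherwise Lemma 3 would give a contradiction. Its hypothesis holds because $b\lesssim\Lambda\sqrt{\bar Lr}$ and $\bar L/r\ge n$.

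Assign each round to a nearest member of the subfamily. Differences within a group then have variance at most $4\sigma^2$ under $u$. Now (13) follows from (9), the diameter bound, and
$$\mathrm{Var}_z(g)\le\mathrm{Var}_u(g)+4\|g\|_\infty^2\|z-u\| .$$
The total number of groups is $O(\Lambda n^{1/5})\le n^{1/4}$.

Suppose that $t$ is the $j$th round of its group. Let $\bar g$ be the mean of $g_s$ over the first $j$ rounds of that group. By the Gibbs variational inequality and the second part of (13),
$$-(g_t-\bar g)(d_t)-\frac{\mathrm{KL}(z_{t+1}\|z_t)}\eta\le\eta\,\mathrm{Var}_{z_t}(g_t-\bar g)\le Cc_1\tilde r_t .$$
The remaining part of $Y_t$ is at most
$$-\bar g(d_t)-\frac{\gamma j}2\bar g(d_t)^2\le\frac1{2\gamma j}.$$
These last terms sum to at most $n^{1/4}(1+\log m)/\gamma=o(m\Delta)$. Fix $c_1$ so that $Cc_1\le1/2000$. Then
$$\operatorname{avg}Y_t\le\frac{\operatorname{avg}\tilde r_t}{2000}+o(\Delta).\tag{14}$$

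**Step 4: Two comparisons.** First take $z=u$ in (11). We have $\tilde r_t\le2(X_t(u)+3\Delta)$ in every round. So (11), (12) and (14) give
$$\operatorname{avg}X_t(u)\le2\Delta,\qquad\operatorname{avg}Y_t\le\Delta/100 .$$
Every round has $X_t(u)\ge-2\Delta$, and damped rounds have $X_t(u)\ge99\Delta$. Hence at most $4\%$ of the rounds are damped.

Next, let $\hat f(q)=\max\{0,h(q),\ell_1(q),\dots,\ell_m(q)\}$. Let $\hat z$ minimize $\hat f+\beta\,\mathrm{KL}$ over $\mathcal P$, with value $\hat D\in[0,\Delta]$. Then $\hat z\in\mathcal C$ and $\ell_t(\hat z)\le\Delta$. By the minimax theorem, $\hat D=D(\hat\ell)$ for some convex combination $\hat\ell$ of $0,h,\ell_1,\dots,\ell_m$.

At $z=\hat z$, (11) and (12) give $\operatorname{avg}X_t(\hat z)\le2\Delta$, so the quadratic term in (11) is $o(\Delta)$. Since $g_t(\hat z)\le\hat f(\hat z)$, a second use of (11) gives
$$\operatorname{avg}\big[g_t(z_t)+\beta\,\mathrm{KL}(z_t)\big]\le\hat D+0.03\Delta .$$
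Each damped term is at least $-\delta$. Some regular round therefore satisfies $\ell_t(z_t)+\beta\,\mathrm{KL}(z_t)\le\hat D+0.1\Delta$, and the algorithm can identify it. The certificate $(z_t,\hat\ell)$ has gap at most $0.1\Delta+\delta\le\Delta/2$. ∎

### B.4 Solving the subtasks

Put $C_1=\max\{100,8\sqrt{n_0}\}$ and $\varphi(n)=n/\log(en)$. Call a certificate $(v,\ell)$ *good* if its gap is at most $\frac\beta4\|v-\mu\|^2+C_1\delta$. Let $Q(n)$ be the worst-case number of queries needed to find a good certificate for a task of ratio $n$.

Suppose that a gap is at most $\Delta$, and that $\theta=4(C_1+1)\delta/\Delta\in(0,1/2]$. With good subtask certificates, Lemma 2 gives $G^+\le(1-\theta)G+\theta\Delta/4$. Thus $\lceil2/\theta\rceil$ steps reduce the gap to at most $\Delta/2$. We call this a *stage*. Its query cost is at most
$$\frac3\theta\big(1+Q(\theta^2n)\big).\tag{15}$$

**Lemma 5.** $Q(n)\lesssim\varphi(n)$ for $1\le n\le\kappa$.

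*Proof.* Let $(z_\ell,\ell)$ be the simple certificate. Put $R=\|z_\ell-\mu\|$ and $\bar G=\bar LR^2+\delta$, a known bound on its gap. We first show that any certificate with density $v$ and gap $G$ satisfies
$$\bar G\le2^{13}n^3\big(\beta\|v-\mu\|^2+G+\delta\big).\tag{16}$$

Let $s=1/(64n)$. If $\|v-\mu\|>sR$, then (16) is immediate. Otherwise put $v'=(1-s)v+sz_\ell$. By (2), (3) and Pinsker's inequality,
$$G\ge J(v)-J(v')\ge\frac{s\beta R^2}8-4\bar Ls^2R^2-\delta=\frac{s\beta R^2}{16}-\delta,$$
which again gives (16).

By (8), $O(\sqrt n\log(en))$ queries reduce the gap to at most $2^{-17}n^{-3}\bar G+4\sqrt n\,\delta$. If the first summand is at least the second, (16) shows that the certificate is good. Otherwise the gap is at most $\Delta=8\sqrt n\,\delta$, which suffices when $n\le n_0$.

For $n>n_0$, run stages as long as $\theta\le\theta_0$, where $\theta_0$ is a small absolute constant. Successive values of $\theta$ double, and all are at least $n^{-1/2}$. Afterwards $\Delta=O(\delta)$, so Assumption 2 gives $\Delta\le\beta/\log^6n$. A bounded number of applications of Lemma 4 then brings the gap to at most $C_1\delta$.

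We conclude by induction on $\lceil\log_4n\rceil$. Suppose that $Q\le C_2\varphi$ at the smaller ratios, with $C_2\ge1$. For $\theta^2n\ge1$,
$$1\le\varphi(\theta^2n)\le\theta^2\big(1+2\log(1/\theta)\big)\varphi(n).$$
By (15), the stages cost at most $6C_2\varphi(n)\sum_\theta\theta(1+2\log(1/\theta))$. Choose $\theta_0$ so that this is at most $C_2\varphi(n)/2$. All other costs are $O(\varphi(n))$, independently of $C_2$. A large $C_2$ closes the induction. ∎

### B.5 Proof of Theorem 2

**Phase 1.** Put $\omega(s)=\min\{Ls^2/2,\,2Bs\}$. For the original problem, the answer $\ell$ at $y$ satisfies
$$F(q)-\ell(q)\le\omega(\|q-y\|+\epsilon)\le\omega(2\|q-y\|)+2\delta .$$
For the initial simple certificate, Pinsker's inequality gives
$$\|z_\ell-p\|^2\le\mathrm{KL}(z_\ell\|p)+\mathrm{KL}(p\|z_\ell)\le\frac B\beta\|z_\ell-p\| .$$
Its gap is therefore $G_0\lesssim A+\delta$.

In step $k$, put $r=\|v-z_\ell\|\le2$. Lemma 2 yields
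$$G_k\le(1-\theta_k)G_{k-1}+3\delta+\omega(2\theta_kr)-\frac{\beta r^2}4\le(1-\theta_k)G_{k-1}+3\delta+16A\theta_k^2 .$$
With $\theta_k=2/(k+3)$, this gives $G_k\lesssim A/k+k\delta$. Since $\kappa\delta\le A$, the theorem follows for $K\le10\sqrt\kappa$. For larger $K$, stop after $\lceil\sqrt\kappa\rceil$ steps, with gap $O(A/\sqrt\kappa)$.

**Phase 2.** By (8), another $K/3$ queries reduce the gap to at most
$$\frac{CA}{\sqrt\kappa}e^{-cK/\sqrt\kappa}+4\sqrt\kappa\,\delta .$$
If the first summand is at least the second, we are done, after decreasing $c$ to absorb the factor $K/\sqrt\kappa$. Otherwise the gap is at most $\Delta=8\sqrt\kappa\,\delta$.

**Phase 3.** Run stages, and write $x=\theta\sqrt\kappa\ge1$. By (15) and Lemma 5, a stage costs $O(\sqrt\kappa\,x/\log(ex^2))$ queries. Since $x$ doubles between stages, for any $X\ge1$ the stages with $x\le X$ cost $O(\sqrt\kappa\,X/\log(eX^2))$ in total.

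For a small enough $c$, the remaining $K/3$ queries therefore cover every stage with $\theta\le1/2$ and
$$x\le X:=c\,\frac K{\sqrt\kappa}\log\Big(2+\frac{K^2}\kappa\Big).$$
At termination, the next value of $\theta$ exceeds $\min\{1/2,X/\sqrt\kappa\}$. The gap is then at most
$$\Delta=\frac{4(C_1+1)\delta}{\theta}\lesssim\delta+\frac{\kappa\delta}{K\log(2+K^2/\kappa)} .$$
This proves Theorem 2. ∎
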